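# Dynamic Fluid Policy for Online Resource Allocation: Constant Optimality Gap for Every Distribution and Almost Every Inventory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online resource allocation with finitely many actions, integrable rewards, and bounded multidimensional consumptions. Chen and Zhang (2026) proved that the dynamic fluid policy, which re-solves the fluid relaxation in every period, is within a constant of the optimal online policy under smoothness, stability, and margin conditions. We show that a constant gap is the generic behavior of the policy. For *every* arrival distribution and Lebesgue-almost every vector of inventories per period, the gap is bounded uniformly in the horizon. The distribution may have atoms or a singular part, and the fluid value need not be smooth or strictly concave. Both remaining hypotheses are needed: the gap can have order $\sqrt n$ at exceptional inventories, and with a continuum of actions it can grow logarithmically on an open set. The two policies also share the logarithmic correction to the fluid benchmark, although their common remainder can be unbounded at almost every inventory.

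*Subject classifications:* Online resource allocation, dynamic fluid policy, constant optimality gap, martingale prices.

## 1 Introduction

In this paper, we ask how much of the near-optimality of re-solving is due to regularity assumptions. A decision maker holds inventories of $m$ resources and faces $n$ independent opportunities from a known distribution. The *dynamic fluid policy* divides the remaining inventory by the number of remaining periods, solves the corresponding fluid relaxation, and follows its solution for one period.

With continuous distributions, even the optimal online policy typically loses order $\log n$ against the fluid and offline benchmarks (Lueker 1998, Bray 2025). These benchmarks therefore cannot show that a heuristic is within a constant of optimal. Chen and Zhang (2026) overcome this obstacle by proving that the dynamic fluid policy and the optimal online policy both have value $n\phi^{\mathrm F}-\Gamma\log n+O(1)$. They assume that the fluid value has a Hölder continuous Hessian, that the binding set is locally constant, and that near-ties between actions are rare. They leave settings without non-degeneracy requirements to future research.

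We prove that the constant gap holds without these assumptions, for every distribution, outside a Lebesgue-null set of normalized inventories (Theorem 4.1).

The result does not come from showing that their assumptions hold almost everywhere, because they can fail everywhere. The kinks of the fluid value can be dense, and its Hessian can be a singular measure. Even with one resource and a continuous positive density, the remainder in the expansion above can be unbounded at almost every inventory (Section 5.2). Nor does the result follow from concavity alone, since it is false with a continuum of actions (Section 5.4).

Our proof, presented in Section 6, compares the two policies without evaluating either one. We build a martingale of prices along the trajectory of the dynamic fluid policy. By duality, the optimality gap is at most the cumulative loss of that policy's actions at these prices, up to a constant. A crude estimate gives a constant loss for each doubling of the horizon. Three arguments show that these losses are in fact summable.

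1. Each comparison between two actions defines a hyperplane in price space. Counting vertices of hyperplane arrangements shows that, almost everywhere, changing the inventory by $r$ changes the decision for only an $O(r)$ mass of opportunities.
2. The fluid price is approximately affine at most scales, with square-summable errors. This holds *relative to the curvature in each direction*, which lets us treat a singular Hessian.
3. An affine price can overshoot into a region where many decisions would change. We show that the total cost of such overshoots is finite.

Section 2 gives the model, and Section 3 states the properties that replace non-degeneracy. Section 4 presents the main theorem, Section 5 discusses its scope, and Section 6 proves it. The appendices contain the supporting proofs.

### 1.1 Related Literature

For finitely supported distributions, Jasin and Kumar (2012) prove that re-solving has bounded loss when the fluid linear program is non-degenerate. Modified policies have bounded loss at all inventories (Arlotto and Gurvich 2019, Bumpensanti and Wang 2020, Vera and Banerjee 2021). These results use the fact that the offline optimum is within a constant of the online optimum, which fails for general distributions.

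**Comparisons with the Optimal Online Policy** The closest work is Chen and Zhang (2026), from which we take the model, the coefficient $\Gamma$, and the stopping argument for the normalized inventory. Wang and Wang (2022) earlier obtained a constant gap in dynamic pricing with a smooth, strongly concave revenue function. For the unit-reward knapsack with fixed capacity, Arlotto et al. (2026) show that reoptimization and the optimal policy obey the same central limit theorem. All of these results assume regularity of the primitives or of the fluid solution.

**Degenerate Instances** Besbes et al. (2024), Chen and Wang (2025), Jiang et al. (2025), and Zhang (2026) allow degeneracy within specified classes of distributions. They obtain polylogarithmic or polynomial regret against the offline optimum. We exclude a null set of inventories, allow all distributions, and obtain a constant gap against the online optimum.

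**Sources of the Techniques** Martingale prices appear in Akan and Ata (2009) and are a form of the information relaxation duality of Brown et al. (2010). Lemma A.1 adapts the vertex count of Chazelle and Welzl (1989) to balls of different radii. Square-summability of affine approximation errors goes back to Dorronsoro (1985). We prove the relative version that we need with a concave potential, in the manner of Burkholder (1984), using Auerbach bases. Proposition 6.3 uses Lindeberg's replacement method.

### 1.2 Notation and Terminology

We write $\|\cdot\|$ for the Euclidean and operator norms, $B(x,r)$ for a closed ball, $|X|$ for outer Lebesgue measure, and $\operatorname{avg}_X$ for the average over $X$. The positive constants $C$ and $c$ may change from line to line.

Let $r_k=2^{-k}$. We scale the dyadic grid so that cubes of generation $k$ have diameter $r_k$, and we let $Q_k(x)$ be the one containing $x$. A cube $Q$ of generation $k$ has center $z_Q$ and enlargement $Q^*=B(z_Q,7r_k)$.

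Finally, let $\chi(t)=t^2/(1+t)$ for $t\ge0$. This function is increasing, convex, and comparable to $\min\{t,t^2\}$.

## 2 Problem Formulation and the Dynamic Fluid Policy

### 2.1 The Online Resource Allocation Problem

The action set is $\mathcal A=\{0,\dots,L\}$. An opportunity $\theta=(R_a,\mathbf B_a)_{a\in\mathcal A}$ lists a reward $R_a\in\mathbb R$ and a consumption $\mathbf B_a\in\mathbb R^m_+$ for each action. Action $0$ is rejection, with $R_0=0$ and $\mathbf B_0=\mathbf 0$. Opportunities are independent with law $\Phi$. After seeing each one, the decision maker chooses an action that fits in the remaining inventory. Let $V_n^{\mathrm{OPT}}(\mathbf c)$ be the optimal expected reward of a non-anticipating policy with $n$ periods and inventory $\mathbf c$.

**Assumption 2.1.** *We have $\mathbb E[\max_a R_a]<\infty$, and $\max_a\|\mathbf B_a\|$ is bounded almost surely.*

This is our only assumption. Actions with negative rewards are dominated by rejection. We therefore replace $R_a$ by $\max\{R_a,-1\}$, which makes all rewards integrable.

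### 2.2 The Fluid Relaxation and the Policy

A control $p$ assigns to each opportunity a probability vector on $\mathcal A$. The fluid relaxation is

$$\phi^{\mathrm F}(\rho)=\max_p\Big\{\mathbb E\sum_aR_a\,p(\theta,a):\ \mathbb E\sum_a\mathbf B_a\,p(\theta,a)\le\rho\Big\}.\tag{1}$$

With atoms, dual prices alone do not determine an optimal control, so a tie-breaking rule is needed. Let $p_\rho$ be the optimal control with the largest entropy $-\mathbb E\sum_ap\log p$.

With $h$ periods remaining and inventory $\mathbf c$, the dynamic fluid policy draws its action from $p_{\mathbf c/h}(\theta,\cdot)$. If some action is infeasible, the policy may instead take any feasible action with nonnegative reward, and it must do so if the drawn action is infeasible. We denote its value by $V^{\mathrm F}_n(\mathbf c)$. When dual-price scores have no ties, this includes the bid-price policy of Chen and Zhang (2026).

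## 3 Non-Degeneracy at Almost Every Inventory

In this section, we state three properties that hold for every distribution. They take the place of the margin, binding-set, and smoothness assumptions.

Fix a nonempty set $\mathsf B\subseteq\{1,\dots,m\}$, and put $d=|\mathsf B|$ and $\mathsf S=\mathsf B^c$. Let $Z\subset\mathbb R^d$ be the compact convex set of attainable expected consumptions of the resources in $\mathsf B$. The *reduced problem* at $x\in Z$ maximizes expected reward subject to consuming exactly $x$ of these resources, with no constraint on the others. Denote its concave value by $\phi(x)$ and its maximum-entropy optimizer by $p^{\mathsf B}_x$. Write $\lambda=\nabla\phi$ where the gradient exists. For $\mathsf B=\varnothing$, the reduced problem is unconstrained.

To couple the decisions at different inventories, attach independent standard Gumbel variables $U_a$ to each opportunity, and write $\omega=(\theta,U)$. Then

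$$a_x(\omega)=\arg\max_a\{\log p_x^{\mathsf B}(\theta,a)+U_a\}$$

has conditional law $p^{\mathsf B}_x(\theta,\cdot)$. Define the score $S_a(\Lambda)=R_a-\Lambda^{\mathrm T}\mathbf B_{a,\mathsf B}$ and the covariance $\Sigma(x)=\operatorname{Cov}(\mathbf B_{a_x,\mathsf B})$. Since $\max_z\{\phi(z)-\Lambda^{\mathrm T}z\}=\mathbb E\max_aS_a(\Lambda)$,

$$a_x\text{ maximizes }S_a(\lambda')\text{ almost surely, for each supergradient }\lambda'\in\partial\phi(x).\tag{2}$$

We use two classical facts about concave functions (Evans and Gariepy 1992, Sections 6.3–6.4). First, $-D^2\phi$ is a locally finite positive semidefinite matrix measure on $\operatorname{int}Z$. Second, by Alexandrov's theorem, almost every $x$ admits an expansion

$$\phi(x+v)=\phi(x)+\lambda(x)^{\mathrm T}v+\tfrac12v^{\mathrm T}\nabla^2\phi(x)v+o(\|v\|^2).\tag{3}$$

By concavity, the supergradients at $x+v$ are then within $O(\|v\|)$ of $\lambda(x)$.

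### 3.1 Margin and Binding Set

Fix a compact set $\mathcal K\subset\operatorname{int}Z$. Choose $k_0\ge5$ so that the closed $100r_{k_0}$-neighborhood $\mathcal K'$ of $\mathcal K$ lies in $\operatorname{int}Z$. A cube is *admissible* if it meets $\mathcal K$ and has generation at least $k_0$.

For an admissible cube $Q$, let $\Theta_Q$ be the essential union of the events $\{a_y\ne a_{z_Q}\}$ over $y\in Q^*$, and let $\pi_Q=\mathbb P(\Theta_Q)$. Thus $\Theta_Q$ consists of the opportunities whose decision varies near $Q$.

For $K<\infty$, let $\mathcal E=\mathcal E(\mathcal K,K)$ be the set of differentiability points $x\in\mathcal K$ such that

$$\pi_{Q_k(x)}\le Kr_k\quad(k\ge k_0),\qquad\|\lambda'-\lambda(x)\|\le K\|y-x\|\quad(y\in\mathcal K',\ \lambda'\in\partial\phi(y)).\tag{4}$$

**Proposition 3.1 (Margin).** *Almost every $x\in\mathcal K$ belongs to $\mathcal E(\mathcal K,K)$ for some $K$ and has a positive definite covariance $\Sigma(x)$.*

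**Proposition 3.2 (Binding Set).** *For almost every $\rho\in(0,\infty)^m$, there are a possibly empty set $\mathsf B$ and a number $\delta>0$ with the following properties.*

1. *If $\|\rho'_{\mathsf B}-\rho_{\mathsf B}\|\le\delta$ and $\rho'_j\ge\rho_j-\delta$ for all $j\in\mathsf S$, then $p_{\rho'}=p^{\mathsf B}_{\rho'_{\mathsf B}}$. This control consumes at most $\rho_j-2\delta$ of each resource $j\in\mathsf S$ in expectation.*
2. *If $\mathsf B\neq\varnothing$, then $\rho_{\mathsf B}\in\operatorname{int}Z$. Each coordinate of $\lambda$ either is positive at $\rho_{\mathsf B}$ or vanishes in a neighborhood of $\rho_{\mathsf B}$.*

We prove both propositions in Appendix A.

### 3.2 Affine Approximation of the Price

Let $\xi_0,\xi_1,\dots$ be independent and uniform on the unit ball, and let $\varphi_k$ be the density of $\sum_{j\ge k}r_j\xi_j$. This density is smooth, is supported in $B(0,2r_k)$, and is a dilation of $\varphi_0$. Let $\mathsf M$ be the restriction of $-D^2\phi$ to $\mathcal K'$, and define

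$$\lambda_k=\lambda*\varphi_k,\qquad M_k=\mathsf M*\varphi_k.$$

Near admissible cubes, $M_k=-D\lambda_k$. By (4), $\|M_k(x)\|\le C$ for $x\in\mathcal E$ and $k\ge k_0$.

For an admissible cube $Q$ of generation $k$, put $M_Q=M_k(z_Q)$. For $\eta\in(0,1]$ and $l\ge0$, define

$$t_l(y)=\max_{z\in B(y,2r_{k+l})}\big\|(M_{k+l}(z)-M_Q)(M_Q+\eta I)^{-1}\big\|,$$

$$F_Q^\eta(y)=\sum_{l\ge0}2^{-l/4}\chi(t_l(y)),\qquad D_Q^\eta=\min\{1,\operatorname{avg}_{Q^*}F_Q^\eta\}.$$

The number $D_Q^\eta$ measures the squared relative error of an affine approximation to the price near $Q$. Curvatures smaller than $\eta$ are treated as equal to $\eta$.

**Proposition 3.3 (Square-Summable Errors).** *There is a constant $C$, depending on $\mathcal E$, such that for every $\eta\in(0,1]$,*

$$\sum_{Q\text{ admissible},\ Q\cap\mathcal E\ne\varnothing}|Q|\,D_Q^\eta\le C\log(2/\eta).$$

The proof is in Appendix B. The dependence on $\eta$ is only logarithmic, which is what allows us to handle directions of vanishing curvature.

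## 4 The Main Result

For $\rho$ and $\mathsf B$ as in Proposition 3.2, define

$$\Gamma(\rho)=-\tfrac12\operatorname{tr}\big(\nabla^2\phi(\rho_{\mathsf B})\,\Sigma(\rho_{\mathsf B})\big),$$

with the Hessian understood as in (3). Set $\Gamma(\rho)=0$ when $\mathsf B=\varnothing$.

**Theorem 4.1 (Constant Optimality Gap for Every Distribution).** *Let $\Phi$ satisfy Assumption 2.1. There is a Lebesgue-null set $\mathcal N$ with the following property. For every $\rho\in(0,\infty)^m\setminus\mathcal N$ and every $\kappa\ge1$, there is a constant $C<\infty$ such that*

$$0\le V_n^{\mathrm{OPT}}(\mathbf c)-V_n^{\mathrm F}(\mathbf c)\le C$$

*for all $n\ge1$ and all $\mathbf c\ge\mathbf 0$ with $\|\mathbf c-n\rho\|\le\kappa\sqrt n$. Uniformly over these inventories, both values equal*

$$n\phi^{\mathrm F}(\mathbf c/n)-\Gamma(\rho)\log n+o(\log n).$$

The constant depends on $\Phi$, $\rho$, and $\kappa$, and we do not claim that it is locally uniform in $\rho$. Where the assumptions of Chen and Zhang (2026) hold, their theorem gives that uniformity and a bounded remainder.

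## 5 Applications and Limits of the Result

### 5.1 Knapsack, Online Linear Programming, and Matching

Theorem 4.1 applies to the stochastic knapsack and online linear programming problems with any joint law of an integrable value and a bounded size vector. It also applies to online matching and order fulfillment with finitely many options per request. Values may mix posted fares with continuous bids, or may be deterministic functions of the sizes. No density or curvature condition has to be checked.

### 5.2 The Remainder Can Be Unbounded Almost Everywhere

Choose integers with $N_0=1$ and $\log N_j\ge8^jN_{j-1}$, and put

$$q(x)=1+\sum_{j\ge1}4^{-j}\cos(N_jx).$$

Consider the multisecretary problem with values $\int_W^1q$, where $W$ is uniform on $[0,1]$. The values have a continuous density between $3/4$ and $3/2$ on their support. Here $\phi''=-q$ and $\Gamma(\rho)=q(\rho)\rho(1-\rho)/2$.

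Let $q_j$ retain only the terms with index below $j$. Then $\phi$ is within $N_j^{-2}$ of a function with second derivative $-q_j$ and third derivative at most $N_{j-1}$ in absolute value. At $n=N_j$, a Taylor expansion in (7) and (8) below gives

$$V_n^{\mathrm F}(n\rho)-n\phi(\rho)+\Gamma(\rho)\log n=\tfrac12\rho(1-\rho)(q-q_j)(\rho)\log N_j+O(N_{j-1}).$$

By Weyl's equidistribution theorem, almost every $\rho$ has $\cos(N_j\rho)\ge1/2$ infinitely often. For such $j$ we have $(q-q_j)(\rho)\ge4^{-j}/6$, so the remainder is unbounded. By Theorem 4.1, the optimal policy has the same unbounded remainder up to a constant.

### 5.3 The Null Set Is Needed

Take the multisecretary problem with equally likely values $1$ and $2$, an even horizon $n$, and $n/2$ units. The dynamic fluid policy accepts in a uniformly random set of $n/2$ periods. Its normalized inventory $x_h$ with $h$ periods remaining is therefore a scaled hypergeometric variable, and

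$$n\phi^{\mathrm F}(1/2)-V_n^{\mathrm F}=\sum_h\mathbb E(1/2-x_h)^+\sim\frac\pi2\sqrt{\frac n{8\pi}}.$$

The offline optimum loses $\mathbb E(n/2-\operatorname{Bin}(n,1/2))^+\sim\sqrt{n/(8\pi)}$ against the same benchmark. The online optimum is within a constant of the offline optimum (Arlotto and Gurvich 2019). The gap thus has order $\sqrt n$, in line with Bumpensanti and Wang (2020).

### 5.4 The Action Set Cannot Be a Continuum

Take two resources. With probability $1/2$, a request offers reward $10$ for one unit of resource 1. Otherwise, the decision maker may consume any $(y_1,y_2)\in[0,1]^2$ and earn $\sqrt{y_1y_2}$.

For $\rho=(1/2+u,v)$ with $u,v\in(1/20,1/2)$, the fluid value is $5+\sqrt{uv}$. Every optimal control accepts the first type and serves the second along the ray through $(u,v)$. Under any tie-breaking rule, this gives $\Gamma=\sqrt v/(32u^{3/2})$.

Both $\phi$ and $\Gamma$ are smooth here. Before stopping, the expected one-period change in $\phi(x_h)$ is $-\Gamma(x_h)/(h-1)^2+O(h^{-3})$. The arguments for (5) and (7) below therefore give $V_n^{\mathrm F}(n\rho)=n\phi^{\mathrm F}(\rho)-\Gamma\log n+O(1)$, locally uniformly.

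Now let $u,v\in(1/10,1/5)$. Consider the policy that serves only the first type for half of the horizon and then follows the dynamic fluid policy. At the midpoint, $(u,v)$ has doubled up to centered fluctuations of order $n^{-1/2}$. This costs $O(1)$ against the fluid benchmark and halves $\Gamma$. Hence

$$V_n^{\mathrm{OPT}}(n\rho)-V_n^{\mathrm F}(n\rho)\ge\tfrac12\Gamma\log n-O(1)$$

on an open set of inventories.

## 6 Proof of Theorem 4.1

Fix $\rho$, $\mathsf B$, and $\delta$ as in Proposition 3.2, and put $x=\rho_{\mathsf B}$. There are finitely many choices of $\mathsf B$, and countably many compact sets exhaust each $\operatorname{int}Z$. We may therefore assume that $x$ satisfies (3) and the conclusions of Propositions 3.1 and 6.2. It suffices to treat large $n$.

### 6.1 The Trajectory and a Martingale of Prices

We index time by the number $h$ of remaining periods. Let $\mathcal G_h$ be the information available before the opportunity of period $h$ is seen. Under the dynamic fluid policy, let $\mathbf c_h$ be the inventory and $\mathbf Y_h$ the consumption. Put $\rho_h=\mathbf c_h/h$ and $x_h=(\rho_h)_{\mathsf B}$, so that

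$$\rho_{h-1}=\rho_h+(\rho_h-\mathbf Y_h)/(h-1).$$

Choose $k_1$ large, with $r_{k_1}\le\delta$, and then choose $h_0\ge r_{k_1}^{-2}$ large. Let $\tau$ be the number of periods remaining at the first time when $h\le h_0$, or $\|x_h-x\|>r_{k_1}$, or $\rho_{h,j}<\rho_j-\delta$ for some $j\in\mathsf S$.

While $h>\tau$, all actions are feasible and the policy takes $a_{x_h}$. Hence $x_h$ is a martingale with increments $O(1/h)$. Each slack coordinate is such a martingale plus a nonnegative drift. Define

$$\varrho_h=\max\Big\{h^{-1/2},\ \max_{h\le j\le n}\|x_j-x\|\Big\}.$$

The maximal Azuma–Hoeffding inequality and $\|\rho_n-\rho\|\le\kappa/\sqrt n$ give, for all $r>0$,

$$\mathbb P(h\ge\tau,\ \varrho_h\ge r)\le Ce^{-chr^2},\qquad\mathbb P(\tau\ge h)\le Ce^{-ch}.\tag{5}$$

In particular, $\mathbb E\tau\le C$. If $\mathsf B=\varnothing$, the policy collects the largest available reward until it stops, and the theorem follows. Assume from now on that $\mathsf B\ne\varnothing$.

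For $h>\tau$, define the current scale $k(h)\ge k_1$ by $r_{k(h)}/2<\varrho_h\le r_{k(h)}$. Set

$$\Lambda_n=\lambda(x)-M_{k(n)}(x)(x_n-x),\qquad\Lambda_{h-1}=\Lambda_h-M_{k(h)}(x)(x_{h-1}-x_h)\quad(h>\tau),$$

and keep $\Lambda$ constant after stopping. This process is a martingale.

To describe its range, let $s_k=r_{k+l_k}$ with $l_k=\lceil2\log_2k\rceil$, so that $s_k\asymp r_k/k^2$. For $y\in B(x,r_k)$, define

$$\mathcal L_k(y)=\Big\{\lambda(x)-\sum_{j\ge k}M_j(x)v_j:\ \|v_j\|\le3r_j,\ \Big\|\sum_{j\ge k}v_j-(y-x)\Big\|\le s_k\Big\}.$$

A step taken at scale $k$ has length at most $C/h\le Cr_k^2\le s_k$. Taking $v_j$ to be the displacement accumulated at scale $j$ shows that

$$\Lambda_{h-1}\in\mathcal L_{k(h)}(x_h)\qquad(h>\tau).\tag{6}$$

Thus $\Lambda$ stays within $Cr_{k_1}$ of $\lambda(x)$. For large $k_1$, part 2 of Proposition 3.2 shows that each coordinate of $\Lambda$ either stays positive or is identically zero.

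Define the largest one-period loss compatible with (6) by

$$G_k(y)=\mathbb E\sup_{\Lambda\in\mathcal L_k(y)}\Big[\max_aS_a(\Lambda)-S_{a_y}(\Lambda)\Big].$$

**Lemma 6.1.** *We have $V_n^{\mathrm{OPT}}(\mathbf c)-V_n^{\mathrm F}(\mathbf c)\le C+\mathbb E\sum_{h>\tau}G_{k(h)}(x_h)$.*

*Proof.* Run any feasible policy on the same opportunities. Let $a'_h$ be its actions and $\mathbf c'_0$ its leftover inventory. Since $\Lambda$ is a martingale and $a'_h$ is $\mathcal G_{h-1}$-measurable, the expected reward of this policy equals

$$\Lambda_n^{\mathrm T}\mathbf c_{\mathsf B}-\mathbb E[\Lambda_0^{\mathrm T}\mathbf c'_{0,\mathsf B}]+\sum_h\mathbb E\,S_{a'_h}(\Lambda_{h-1}),$$

where each score uses the opportunity of its own period. Since $\Lambda\ge0$, this is at most $\Lambda_n^{\mathrm T}\mathbf c_{\mathsf B}+\sum_h\mathbb E\max_aS_a(\Lambda_{h-1})$.

Now subtract the identity for the dynamic fluid policy. Its leftover inventory of binding resources is at most $\tau x_\tau$. That term and the periods $h\le\tau$ together contribute at most $C\,\mathbb E\tau$. For $h>\tau$, use (6) and the independence of the new opportunity from $\mathcal G_h$. ∎

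### 6.2 The Losses Are Summable over Scales

Partition space into dyadic cubes $P$ of diameter $s_k$. On each such cube, let $\bar G_k$ equal the supremum of $G_k$ over $P\cap B(x,r_k)$, or zero if that set is empty.

**Proposition 6.2 (Summable Losses).** *For almost every $x\in\mathcal E$, there are $k_1$ and $C$ such that*

$$\bar G_k\le Cr_k^2\quad(k\ge k_1),\qquad\sum_{k\ge k_1}r_k^{-d-2}\int\bar G_k<\infty.$$

We prove this in Appendix C. The proof separates the $O(r_k)$ mass of opportunities whose decision varies near $x$ from all the others. For the first group, a relative price error $t$ causes a loss of order $tr_k$ on a fraction $t$ of the states. The loss is therefore quadratic in the error, and Proposition 3.3 applies. The second group incurs a loss only when $\Lambda$ overshoots the range of nearby fluid prices.

### 6.3 The Trajectory Spreads Out

Proposition 6.2 controls a Lebesgue average, whereas the inventory may live on a lattice. The next estimate connects the two.

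**Proposition 6.3 (Occupation Bound).** *For $k\ge k_1$ and every cube $P$ of diameter $s_k$,*

$$\sum_{h\le n/2}\mathbb P\big(h>\tau,\ k(h)=k,\ x_h\in P\big)\le Cr_k^{-2}(s_k/r_k)^d.$$

*Proof.* Write $r=r_k$ and $s=s_k$, and call the event $\mathcal O_h$. It is empty unless $h\ge r^{-2}$. Fix such an $h$. For $j\ge h$, let $u_j$ be the Gaussian density with mean $z_P$ and covariance

$$\Big(s^2+\sum_{i=h}^{j-1}i^{-2}\Big)\Sigma(x).$$

Then $u_h\ge cs^{-d}$ on $P$. The second and third derivatives of $u_j$ are $O(s^{-d-2})$ and $O(s^{-d-3})$.

On $\{j>\tau,\ \varrho_j\le r\}$, the next increment is centered and has covariance $\Sigma(x_j)/(j-1)^2$. By (4), $\|\Sigma(x_j)-\Sigma(x)\|\le Cr$. Comparing this increment with a Gaussian one by Taylor's formula gives

$$\mathbb E[u_{j-1}(x_{j-1})\mid\mathcal G_j]\le u_j(x_j)+Cs^{-d}\big(rs^{-2}j^{-2}+s^{-3}j^{-3}\big).$$

The errors for $j>h$ sum to at most $Cs^{-d}rk^6$. Discarding paths that leave $\{j>\tau,\ \varrho_j\le r\}$ only decreases the expectation. Hence, for any stopping time with $\varsigma\ge h$ periods remaining,

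$$\mathbb P(\mathcal O_h\mid\mathcal G_\varsigma)\le Cs^du_\varsigma(x_\varsigma)+Crk^6.$$

We distinguish three ranges of $h\le n/2$.

* If $h\le64\kappa^2r^{-2}$, take $\varsigma=n$. Since $\sum_{i=h}^{n-1}i^{-2}\ge1/(2h)$, we have $u_n\le Cr^{-d}$.
* If $64\kappa^2r^{-2}<h\le k^2r^{-2}$, then $\|x_n-x\|\le r/8$, and $\mathcal O_h$ requires an exit from $B(x,r/2)$. Take $\varsigma=n$ if $\|z_P-x\|\ge r/4$, and take the first exit time otherwise. In both cases $\|x_\varsigma-z_P\|\ge r/8$. Since $s^2\le1/h$, we get $u_\varsigma(x_\varsigma)\le Cr^{-d}(hr^2)^{-2}$.
* If $h>k^2r^{-2}$, then (5) bounds the sum of the probabilities by $Cr^{-2}e^{-ck^2}$.

The total is at most $Cr^{-2}\{(s/r)^d+rk^8+e^{-ck^2}\}$. The first term dominates because $r=2^{-k}$ and $s/r\asymp k^{-2}$. ∎

### 6.4 Completion of the Proof

By (5) and the first bound in Proposition 6.2, the periods $h>n/2$ contribute at most $\sum_{h>n/2}C/h\le C$ in Lemma 6.1. By Proposition 6.3, the other periods contribute at most

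$$C\sum_{k\ge k_1}r_k^{-d-2}\int\bar G_k.$$

This sum is finite and does not depend on $n$. The constant gap follows.

For the expansion, put $X_h=x_{\max\{h,\tau\}}$. Before stopping, the conditional expected reward is $\phi(x_h)$. Hence

$$V_n^{\mathrm F}(\mathbf c)=\sum_{h=1}^n\mathbb E\phi(X_h)+O(1).\tag{7}$$

Orthogonality of martingale increments, together with (4) and (5), gives

$$\mathbb EX_h=x_n,\qquad\operatorname{Cov}(X_h)=\Big(\frac1h-\frac1n\Big)\Sigma(x)+O(h^{-3/2}),\qquad\mathbb E\|X_h-x\|^3=O(h^{-3/2}).\tag{8}$$

By (3), $\mathbb E\phi(X_h)=\phi(x_n)-\Gamma(\rho)(1/h-1/n)+o(1/h)$, uniformly in $n\ge h$. Summing over $h$ and using $\phi(x_n)=\phi^{\mathrm F}(\mathbf c/n)$ completes the proof. ∎

## 7 Conclusion

With finitely many actions, the dynamic fluid policy is within a constant of the optimal online policy for every distribution and almost every normalized inventory. Smoothness matters for describing the two values to constant accuracy, but it is not needed for comparing them. The margin condition holds almost everywhere because comparisons between actions define hyperplanes in price space. Our argument does not give a useful explicit constant. Determining how the gap depends on the number of resources remains open.

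## References

Akan, M. and Ata, B. (2009), 'Bid-price controls for network revenue management: Martingale characterization of optimal bid prices', *Mathematics of Operations Research* **34**(4), 912–936.

Arlotto, A. and Gurvich, I. (2019), 'Uniformly bounded regret in the multisecretary problem', *Stochastic Systems* **9**(3), 231–260.

Arlotto, A., Kuo, Y.-T. and Xie, X. (2026), 'Reoptimization in the dynamic and stochastic knapsack problem: From near-optimality to distributional equivalence', arXiv:2611.37827.

Besbes, O., Kanoria, Y. and Kumar, A. (2024), 'Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances', *Operations Research* **73**(3), 1273–1288.

Bray, R. L. (2025), 'Logarithmic regret in multisecretary and online linear programs with continuous valuations', *Operations Research* **73**(4), 2188–2203.

Brown, D. B., Smith, J. E. and Sun, P. (2010), 'Information relaxations and duality in stochastic dynamic programs', *Operations Research* **58**(4), 785–801.

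Bumpensanti, P. and Wang, H. (2020), 'A re-solving heuristic with uniformly bounded loss for network revenue management', *Management Science* **66**(7), 2993–3009.

Burkholder, D. L. (1984), 'Boundary value problems and sharp inequalities for martingale transforms', *Annals of Probability* **12**(3), 647–702.

Chazelle, B. and Welzl, E. (1989), 'Quasi-optimal range searching in spaces of finite VC-dimension', *Discrete & Computational Geometry* **4**, 467–489.

Chen, C. and Zhang, J. (2026), 'Dynamic fluid policy for online resource allocation: Logarithmic correction and constant optimality gap', preprint, September 29.

Chen, Y. and Wang, W. (2025), 'Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming', arXiv:2501.01716.

Dorronsoro, J. R. (1985), 'A characterization of potential spaces', *Proceedings of the American Mathematical Society* **95**(1), 21–31.

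Evans, L. C. and Gariepy, R. F. (1992), *Measure Theory and Fine Properties of Functions*, CRC Press.

Jasin, S. and Kumar, S. (2012), 'A re-solving heuristic with bounded revenue loss for network revenue management with customer choice', *Mathematics of Operations Research* **37**(2), 313–345.

Jiang, J., Ma, W. and Zhang, J. (2025), 'Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions', *Operations Research* **73**(6), 3405–3420.

Lueker, G. S. (1998), 'Average-case analysis of off-line and on-line knapsack problems', *Journal of Algorithms* **29**(2), 277–305.

Vera, A. and Banerjee, S. (2021), 'The Bayesian prophet: A low-regret framework for online decision making', *Management Science* **67**(3), 1368–1391.

Wang, Y. and Wang, H. (2022), 'Constant regret resolving heuristics for price-based revenue management', *Operations Research* **70**(6), 3538–3557.

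Zhang, J. (2026), 'Online resource allocation with continuous random consumption: Regret under degeneracy', arXiv:2607.02196.

## A Proofs of Propositions 3.1 and 3.2

### A.1 Entropic Smoothing

In (1) and in each reduced problem, the feasible controls form a convex weak-* compact set. Reward is continuous on this set. Entropy is bounded, upper semicontinuous, and strongly concave in $L^2$. The maximum-entropy optimizer $p$ therefore exists and is unique.

Let $p^\varepsilon$ maximize reward plus $\varepsilon$ times entropy. Its entropy is at least that of $p$, and its reward is within $\varepsilon\log(L+1)$ of optimal. Every weak-* limit point as $\varepsilon\downarrow0$ is therefore $p$. Strong concavity, applied at $(p^\varepsilon+p)/2$, upgrades the convergence to $L^2$.

For a reduced problem and $y\in\operatorname{int}Z$, the smoothed dual objective is

$$\Lambda^{\mathrm T}y+\varepsilon\,\mathbb E\log\sum_a\exp(S_a(\Lambda)/\varepsilon).$$

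It is smooth, strictly convex, and coercive. Its minimizer $\lambda^\varepsilon(y)$ is continuous and injective in $y$. The smoothed control is proportional to $\exp(S_a(\lambda^\varepsilon(y))/\varepsilon)$, so its action is

$$a_y^\varepsilon=\arg\max_a\{S_a(\lambda^\varepsilon(y))+\varepsilon U_a\}.$$

For each $y$, we have $a_y^\varepsilon\to a_y$ in probability. The smoothed values are concave and converge uniformly to $\phi$. Hence $\lambda^\varepsilon(y)\to\lambda(y)$ at differentiability points. The smoothed controls also provide measurable versions of the limiting ones.

### A.2 Useful Lemmas

The first lemma holds for any reduced problem with $L+1$ actions, integrable rewards, and bounded consumptions. It does not require a rejection action.

**Lemma A.1 (Crossings of a Hyperplane).** *Suppose that, outside an event of probability $\pi$, all actions have the same consumption. Let $H\subset\mathbb R^d$ be a hyperplane. Let $B_1,\dots,B_J\subset\operatorname{int}Z$ be balls of radii $s_i$ whose doubles have disjoint interiors. If each $\lambda^\varepsilon(B_i)$ meets $H$, then*

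$$\sum_is_i^{d-1}\le C\pi^{d-1},$$

*where $C$ depends only on $d$, $L$, and the consumption bound.*

*Proof.* If $d=1$, injectivity gives $J\le1$. If $J=1$, use $\operatorname{diam}Z\le C\pi$. Assume now that $d,J\ge2$, and choose $y_i\in B_i$ with $\Lambda_i=\lambda^\varepsilon(y_i)\in H$.

For each $\omega$ and each pair of actions with different consumptions, consider the affine function $S_a+\varepsilon U_a-S_{a'}-\varepsilon U_{a'}$. These functions carry a measure of total mass at most $C\pi$. Almost none of them vanishes at any $\Lambda_i$.

The expected consumption at $\Lambda_i$ is $y_i$, and $\|y_i-y_j\|\ge s_i+s_j$. A function drawn from the normalized measure therefore has opposite signs at $\Lambda_i$ and $\Lambda_j$ with probability at least $c_0(s_i+s_j)/\pi$, for a constant $c_0>0$.

For large $N$, choose a sample of $N$ functions in which every pair $i,j$ is separated more than $c_0N(s_i+s_j)/(2\pi)$ times. Restrict these functions to $H\cong\mathbb R^{d-1}$. Perturb them, keeping their signs at the points $\Lambda_i$, so that their zero sets are $N$ hyperplanes of $H$ in general position. This arrangement has at most $N^{d-1}/(d-1)!$ vertices.

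Put $q_i=\lfloor c_0Ns_i/(4d\pi)\rfloor\le N/(4d)$. Take a generic line in $H$ through $\Lambda_i$. One of its two rays meets at least half of the hyperplanes. Walk along that ray and stop at any of the first $q_i$ crossings. Repeat inside the intersection of the hyperplanes at which the walk has stopped so far. After $d-1$ stages, the walk reaches a vertex.

There are $q_i^{d-1}$ such walks, and they have distinct ordered lists of stopping hyperplanes. They therefore reach at least $q_i^{d-1}/(d-1)!$ vertices. Each walk touches at most $(d-1)q_i$ hyperplanes.

If walks from $\Lambda_i$ and $\Lambda_j$ reached the same vertex, together they would touch every hyperplane separating these two points. There are too many such hyperplanes, so the vertex sets are disjoint. Thus $\sum_iq_i^{d-1}\le N^{d-1}$. Let $N\to\infty$. ∎

Let $g=b^{\mathrm T}\lambda+b_0$ for some $b\in\mathbb R^d$ and $b_0\in\mathbb R$. A ball *straddles* the level $\zeta$ if it contains differentiability points $y',y''$ with $g(y')\le\zeta<g(y'')$.

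**Lemma A.2 (Level Sets).** *For an admissible cube $Q$ of generation $k$, any such $g$, any $\zeta$, and $0<s\le r_k$,*

$$\big|\{y\in B(z_Q,5r_k):B(y,s)\text{ straddles }\zeta\}\big|\le Cs\,\pi_Q^{d-1}.$$

*Moreover, the truncation of $g$ to an interval $[\zeta_-,\zeta_+]$ has total variation at most $C\pi_Q^{d-1}(\zeta_+-\zeta_-)$ on $B(z_Q,4r_k)$.*

*Proof.* Form a new model with opportunities $\omega$. Outside $\Theta_Q$, replace every action by a copy of $a_{z_Q}$. This only restricts the available controls, and it retains $a_y$ for all $y\in Q^*$. Its value therefore equals $\phi$ on $Q^*$.

Take a finite $4s$-separated subset of the set in the statement. Raise $\zeta$ slightly so that all the straddling inequalities are strict. For small $\varepsilon$, the smoothed price of the new model crosses the hyperplane $\{b^{\mathrm T}\Lambda+b_0=\zeta\}$ on each ball. By Lemma A.1, the subset has at most $C(\pi_Q/s)^{d-1}$ points. A maximal such subset gives the measure bound.

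Let $\tilde g$ be the truncation. Integrating the measure bound over $\zeta\in[\zeta_-,\zeta_+]$ gives, for small $v$,

$$\int_{B(z_Q,5r_k)}|\tilde g(y+v)-\tilde g(y)|\,dy\le C\|v\|\,\pi_Q^{d-1}(\zeta_+-\zeta_-).$$

This implies the variation bound. ∎

### A.3 Proof of Proposition 3.1

Take finitely many admissible cubes $Q_i$, of diameters $r(Q_i)$, such that the doubles of the balls $Q_i^*$ are disjoint. Choose a finite subset of each $Q_i^*$, and let $A_i^\varepsilon$ be the event that $a_y^\varepsilon$ is not constant on that subset.

On $A_i^\varepsilon$, the connected set $\lambda^\varepsilon(Q_i^*)$ meets a hyperplane $\{S_a+\varepsilon U_a=S_{a'}+\varepsilon U_{a'}\}$. Each $\omega$ has at most $(L+1)^2$ such hyperplanes. Lemma A.1 therefore gives $\sum_i\mathbb 1_{A_i^\varepsilon}\,r(Q_i)^{d-1}\le C$ almost surely. Take expectations, let $\varepsilon\downarrow0$, and then enlarge the finite subsets. We obtain

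$$\sum_i\pi_{Q_i}\,r(Q_i)^{d-1}\le C.$$

By the Vitali covering lemma, the union of the admissible cubes with $\pi_Q>Kr(Q)$ has measure at most $C/K$. Together with Alexandrov's theorem, this proves that almost every $x$ satisfies (4) for some $K$.

Next, let $\mathcal H_y$ be the affine hull of the support of $\mathbf B_{a_y,\mathsf B}$. It contains $y$, and its dimension is the rank of $\Sigma(y)$. Suppose that $x$ satisfies (4) and that $\sum_j\|y_j-x\|<\infty$. By the Borel–Cantelli lemma, $a_{y_j}=a_x$ eventually, almost surely. The affine spaces $\bigcap_{j\ge J}\mathcal H_{y_j}$ increase with $J$ and must stabilize. They therefore contain $\mathcal H_x$ for large $J$.

It follows that $\mathcal H_x\subseteq\mathcal H_y$ for all $y$ near $x$. If the two ranks agree, then $y\in\mathcal H_x$. By the Lindelöf property, the points that satisfy (4) and have a given rank below $d$ lie in countably many proper affine subspaces. They form a null set. ∎

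### A.4 Proof of Proposition 3.2

Work in a bounded box of inventories. For each $\mathsf B$, discard the inventories $\rho$ for which $\rho_{\mathsf B}$ lies on $\partial Z$ or in the null set of Proposition 3.1. Also discard those for which $p^{\mathsf B}_{\rho_{\mathsf B}}$ consumes exactly $\rho_j$ of some resource $j\in\mathsf S$. This last set is a finite union of graphs, so it is null.

Let $X_{\varepsilon,s}$ consist of the $\rho$ such that, for some $\mathsf B$, the ball $B(\rho_{\mathsf B},s)$ lies in $\operatorname{int}Z$ and a coordinate of $\lambda^\varepsilon$ vanishes somewhere on it. Lemma A.1 gives $|X_{\varepsilon,s}|\le Cs$. By Fatou's lemma, $|\liminf_jX_{1/j,s}|\le Cs$. The Borel–Cantelli lemma now shows that almost every $\rho$ has the following property: for all small dyadic $s$, it lies outside $X_{\varepsilon,s}$ along a sequence $\varepsilon\downarrow0$.

Fix such a $\rho$ and a small $s$. Pass to a subsequence along which the smoothed optimizer of (1) has a fixed set $\mathsf B$ of tight constraints. Put $x=\rho_{\mathsf B}$. By the Karush–Kuhn–Tucker conditions, this optimizer solves the smoothed reduced problem at $x$, and $\lambda^\varepsilon(x)\ge0$. By connectedness, $\lambda^\varepsilon>0$ on all of $B(x,s)$.

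In the limit, $p_\rho=p_x^{\mathsf B}$. Because of the sets we discarded, this control leaves each constraint in $\mathsf S$ strictly slack. By (4), its expected consumptions are continuous at $x$. This gives the consumption bound in part 1 for a small $\delta<s$.

For $\rho'$ as in part 1 and small $\varepsilon$ in the subsequence, the smoothed reduced optimizer at $\rho'_{\mathsf B}$ is feasible for (1) and has nonnegative prices. It is therefore optimal for the smoothed version of (1). Letting $\varepsilon\downarrow0$ proves part 1 and shows that $\lambda\ge0$ near $x$.

Finally, apply Lemma A.2 to a coordinate of $\lambda$ at level $0$, and let $s\downarrow0$. Almost every point at which this coordinate vanishes has a neighborhood in which it is nowhere positive. This proves part 2. ∎

## B Proof of Proposition 3.3

Because $t_l$ is a maximum over a ball, it has the following property, which we use repeatedly:

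$$\text{for each }y,\quad t_l\ge t_l(y)\ \text{ on some ball of radius }2r_{k+l}\text{ inside }B(y,4r_{k+l}).\tag{9}$$

### B.1 A Potential

Fix $\eta$. Let $|\mathsf Mb|$ be the variation measure of $\mathsf Mb$. For $y\in\mathbb R^d$, define

$$N_k(y;b)=(|\mathsf Mb|*\varphi_k)(y)+\eta\|b\|,\qquad\psi_k(y;b)=\big(4N_k(y;b)^2-\|M_k(y)b\|^2\big)^{1/2}.$$

The function $N_k(y;\cdot)$ is a norm, and

$$N_k\le\psi_k\le2N_k,\qquad2\eta\|b\|\le\psi_k(y;b)\le2(\eta+\operatorname{tr}M_k(y))\|b\|.$$

Minimizing over bases of $\mathbb R^d$, set

$$\Psi_k(y)=\min_{b_1,\dots,b_d}\Big\{\sum_i\log\frac{\psi_k(y;b_i)}{2\eta}-\log|\det(b_1,\dots,b_d)|\Big\}.$$

Hadamard's inequality and the standard basis give $0\le\Psi_k\le d\log(1+\operatorname{tr}M_k/\eta)$. Since $\mathsf M$ is finite and compactly supported,

$$0\le\int\Psi_k\le C\log(2/\eta)\qquad(k\ge0).\tag{10}$$

For $j>k$, let $Y=x+\sum_{i=k}^{j-1}r_i\xi_i$ and $\Delta_{k,j}(x)=\Psi_k(x)-\mathbb E\Psi_j(Y)$. The pair $(M_j(Y)b,N_j(Y;b))$ has mean $(M_k(x)b,N_k(x;b))$. Also, the density of $Y$ is at least $cr_k^{-d}$ on $B(x,r_k/2)$. Indeed, the summands after the first have total length at most $r_k/2$ with probability bounded below.

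**Lemma B.1.** *Let $u_j(y)=\sup_{b\ne0}\|(M_j(y)-M_k(x))b\|/N_k(x;b)$. Then, for every $b\neq0$,*

$$\mathbb E\chi(u_j(Y))\le C\Delta_{k,j}(x),\qquad\mathbb E\log\frac{N_j(Y;b)}{N_k(x;b)}\ge-\Delta_{k,j}(x)-\log(2d).$$

*Proof.* Choose a minimizing basis at $(k,x)$ with $\psi_k(x;b_i)=1$. It maximizes the absolute determinant under this normalization. For $b=\sum_i\alpha_ib_i$, exchanging $b_i$ for $b$ shows that $|\alpha_i|\le\psi_k(x;b)\le2N_k(x;b)$. The triangle inequality gives $\max_i|\alpha_i|\ge N_k(x;b)/d$.

The function $f(v,N)=-\frac12\log(4N^2-\|v\|^2)$ has a positive definite Hessian on the cone $\{\|v\|<2N\}$. The points with $f=0$ and $\|v\|\le N$ form a compact subset of this cone. At any such point $w$, convexity gives

$$f(w')\ge\nabla f(w)^{\mathrm T}(w'-w)+c\,\chi(\|w'-w\|)$$

for all $w'$ in the cone. Taking expectations,

$$\mathbb E\log\psi_j(Y;b_i)\le-c\,\mathbb E\chi\big(\|(M_j(Y)-M_k(x))b_i\|\big).$$

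Use the same basis as a candidate in $\Psi_j(Y)$. Since $u_j\le2\sum_i\|(M_j-M_k(x))b_i\|$, the first inequality follows.

For the second, choose $i$ with $|\alpha_i|$ largest and replace $b_i$ by $b/\alpha_i$. The determinant is unchanged. Hence $-\Delta_{k,j}(x)\le\mathbb E\log(\psi_j(Y;b)/|\alpha_i|)$, which gives the claim. ∎

### B.2 From the Potential to a Cube

Put $\bar\Delta_k=\sum_{l\ge0}2^{-l/4}\Delta_{k-5,k+l+1}$. Since $\int\Delta_{k,j}=\int\Psi_k-\int\Psi_j$, telescoping and (10) give

$$\sum_{k\ge k_0}\int\bar\Delta_k\le C\log(2/\eta).$$

It therefore suffices to show that $D_Q^\eta\le C\bar\Delta_k(x)$ whenever $Q$ has generation $k$, meets $\mathcal E$, and contains $x$. Since $D_Q^\eta\le1$, we may assume that $\bar\Delta_k(x)$ is below a small constant.

Apply Lemma B.1 at the base scale $k-5$, and write $N(b)=N_{k-5}(x;b)$. Define

$$\tilde t_l(y)=\max_{z\in B(y,2r_{k+l})}\ \sup_{b\ne0}\frac{\|(M_{k+l}(z)-M_Q)b\|}{N(b)}.$$

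The matrix $M_j(z)$ is the average of $M_{j+1}$ over $B(z,r_j)$. Hence

$$\tilde t_l(y)\le3^d\operatorname{avg}_{B(y,3r_{k+l})}u_{k+l+1}+\operatorname{avg}_{B(z_Q,r_k)}u_{k+1}.$$

For $y\in Q^*$, these balls lie in $B(x,16r_k)$, where the density of $Y$ is at least $cr_k^{-d}$. Jensen's inequality, Fubini's theorem, and Lemma B.1 give

$$\sum_l2^{-l/4}\operatorname{avg}_{Q^*}\chi(\tilde t_l)\le C\bar\Delta_k(x).\tag{11}$$

It remains to prove

$$N(b)\le C\|(M_Q+\eta I)b\|\qquad\text{for all }b,\tag{12}$$

because (12) implies $t_l\le C\tilde t_l$.

### B.3 Proof of Inequality (12)

Let $g=b^{\mathrm T}\lambda$. For a large integer $J$, let $\zeta_-$ and $\zeta_+$ be the infimum and supremum of $b^{\mathrm T}\lambda_{k+J}$ on $Q$. Then

$$\zeta_+-\zeta_-\le r_k\Big(\|M_Qb\|+N(b)\sup_Q\tilde t_J\Big).\tag{13}$$

For $y\in Q$, the ball $B(y,3r_{k+J})$ contains a point with $g\le\zeta_+$ and a point with $g\ge\zeta_-$. Apply Lemma A.2 to $g$ at level $\zeta_+$ and to $-g$ at level $-\zeta_-$. Since $\pi_Q\le Kr_k$, we can fix $J$, independently of $Q$, $b$, and $\eta$, with the following property. For three quarters of the points $y\in Q$, we have $\zeta_-\le g\le\zeta_+$ throughout $B(y,3r_{k+J})$.

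On these balls, $g$ equals its truncation. The variation bound in Lemma A.2 and Markov's inequality show that, on half of $Q$,

$$N_{k+J}(y;b)\le C(\zeta_+-\zeta_-)/r_k+\eta\|b\|=:\vartheta N(b).$$

In Lemma B.1 with $j=k+J$, the point $Y$ falls in this half with probability at least a constant $p_0>0$. The ratio $N_{k+J}(Y;b)/N(b)$ has mean one. If $\vartheta<1$, its expected logarithm is therefore at most $p_0\log\vartheta+1$. When $\bar\Delta_k(x)$ is small, Lemma B.1 bounds the same quantity below by $-1-\log(2d)$. Thus $\vartheta\ge c$, and (13) gives

$$N(b)\le C\Big(\|M_Qb\|+\eta\|b\|+N(b)\sup_Q\tilde t_J\Big).$$

Property (9) also holds for $\tilde t_J$. By (11), $\sup_Q\tilde t_J$ is small when $\bar\Delta_k(x)$ is small, so the last term can be absorbed into the left side. Since $M_Q$ is positive semidefinite, (12) follows. ∎

## C Proof of Proposition 6.2

Let $x\in\mathcal E$ and write $\Theta_i=\Theta_{Q_i(x)}$. These events decrease with $i$, up to null sets. We split the expectation defining $G_k$ according to whether $\omega\in\Theta_{k-l_0}$. The constant $l_0$ is chosen in Section C.2. In this appendix, $\eta$ ranges over $1,\frac12,\frac14,\dots$

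Let $Q$ have generation $k$, and put $\sigma=\|(M_Q+\eta I)b\|$. The identity $\lambda_{j-1}(y)=\mathbb E\lambda_j(y+r_{j-1}\xi_0)$ and $\mathbb E\xi_0=0$ give

$$|b^{\mathrm T}(\lambda_{k+l}-\lambda_{k+l-1})(y)|\le2r_{k+l}\,\sigma\,t_l(y)\qquad(l\ge1,\ y\in Q^*).\tag{14}$$

### C.1 Opportunities Whose Decision Varies Nearby

The event $\Theta_{k-l_0}$ has probability at most $Cr_k$. By (2) and (4), the loss for each opportunity is at most $Cr_k$. This part of $G_k$ is therefore at most $Cr_k^2$. We now improve its average.

Let $Q=Q_k(x)$, and define

$$\gamma_k^\eta=\min\{1,F_Q^\eta(x)+\operatorname{avg}_{Q^*}F_Q^\eta\},\qquad w_k=r_k+\sum_\eta\eta\,\gamma_k^\eta.$$

The integral of $\gamma_k^\eta$ over $x\in Q$ is at most $C|Q|D_Q^\eta$. By Proposition 3.3, $\sum_kw_k<\infty$ for almost every $x\in\mathcal E$. Fix such an $x$, and take $k$ so large that $w_k<1/2$.

Fix $\omega$ and two actions $a,a'$. Let $f=S_a-S_{a'}$ and $b=\mathbf B_{a,\mathsf B}-\mathbf B_{a',\mathsf B}$. For $z\in B(x,2r_k)$, put

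$$u(z)=f\big(\lambda_k(x)-M_Q(z-x)\big),\qquad o(z)=\operatorname{diam}\lambda\big(B(z,3s_k)\big).$$

Each coordinate of $\lambda$ ranges over an interval of length $O(r_k)$ on $B(x,3r_k)$. Integrating Lemma A.2 over these levels gives $\operatorname{avg}_{B(x,2r_k)}o\le Cs_k$.

Let $y\in B(x,r_k)$ satisfy $\|y-z\|\le s_k$, and take $\Lambda\in\mathcal L_k(y)$ and $\lambda'\in\partial\phi(y)$. We have $\|\lambda'-\lambda_{k+l_k}(z)\|\le o(z)$. Summing (14) at $x$ and at $z$, and using the definitions of $\mathcal L_k(y)$ and $t_l$, gives

$$|f(\Lambda)-u(z)|+|f(\lambda')-u(z)|\le e(z):=C(s_k+o(z))+C\sigma\sum_{l\ge0}r_{k+l}\big(t_l(x)+t_l(z)\big).$$

Suppose that $a'=a_y$. Then $f(\lambda')\le0$ by (2). If $f(\Lambda)>0$, then both $f(\Lambda)$ and $|u(z)|$ are at most $e(z)$. Hence $f(\Lambda)^+\le(2e(z)-|u(z)|)^+$, which is at most

$$C(s_k+o(z))+\sum_{l\ge0}\Big(C\sigma r_{k+l}\big(t_l(x)+t_l(z)\big)-c\,2^{-l/2}|u(z)|\Big)^+.\tag{15}$$

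This bound does not depend on $y$ or $\Lambda$. Let $I$ be the average over $z\in B(x,2r_k)$ of the sum in (15). Put $\beta=\|M_Qb\|=\|\nabla u\|$, and note that $\beta\le\sigma$. If $\gamma_k^\eta<1$, then

$$I\le Cr_k\sigma\qquad\text{and}\qquad I\le Cr_k(\sigma^2/\beta)\,\gamma_k^\eta.\tag{16}$$

For the first bound, drop $|u|$ and use $t\le1+\chi(t)$.

For the second, consider a cube $P$ of generation $k+l$. Let $t_P$ be the supremum of $t_l(x)+t_l(z)$ over $z\in P\cap B(x,2r_k)$. On this set, the $l$-th summand is at most $C\sigma r_{k+l}t_P$. It vanishes outside a slab of width $C2^{l/2}\sigma r_{k+l}t_P/\beta$. Its integral there is therefore at most

$$C|P|\,r_{k+l}\min\{\sigma t_P,\ 2^{l/2}\sigma^2t_P^2/\beta\}\le C|P|\,r_k2^{-l/2}(\sigma^2/\beta)\chi(t_P).$$

Summing over $P$ with (9), and then over $l$, proves the second bound.

We now choose $\eta$ according to $b$. Every $\eta>w_k$ has $\gamma_k^\eta<1$.

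* If $\beta\le4w_k$, take $\eta\in(w_k,2w_k]$. Then $\sigma\le Cw_k$, and we use the first bound in (16).
* Otherwise, take the largest $\eta\le\min\{\beta,1\}$. Then $\eta>w_k$ and $\sigma^2/\beta\le C\eta$, and we use the second.

In both cases $I\le Cr_kw_k$. Sum (15) over pairs of actions and integrate over $\Theta_{k-l_0}$. These opportunities contribute at most $C(k^{-2}+w_k)$ to $r_k^{-d-2}\int\bar G_k$, and this is summable.

### C.2 Counting the Opportunities Exposed to Overshoot

Define

$$\alpha_k(b)=r_k^{-1}\sum_{j\ge k}r_j\|M_j(x)b\|.$$

Let $C_0$ bound $\alpha_k(b)$ over $x\in\mathcal E$ and all consumption differences $b$.

Let $\Theta_{k_0-1}$ be the whole sample space, and put $\mathcal S_i=\Theta_{i-1}\setminus\Theta_i$. The events $\mathcal S_i$ with $k_0\le i\le k-l_0$ partition $\Theta_{k-l_0}^c$, and $\mathbb P(\mathcal S_i)\le Cr_i$. Write $T=2^{k-i}$ and $Q=Q_i(x)$.

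For $\omega\in\mathcal S_i$ and $a\in\mathcal A$, let $a'=a_{z_Q}$, and put

$$b=\mathbf B_{a,\mathsf B}-\mathbf B_{a',\mathsf B},\qquad g(y)=S_a(\lambda(y))-S_{a'}(\lambda(y)).$$

These objects depend on $x$ only through $Q$. By (2) and Fubini's theorem, $g\le0$ almost everywhere on $Q^*$, almost surely. Since $\lambda$ is continuous on its domain, this inequality extends to all interior differentiability points.

Call $a$ *exposed at level $\eta$* if

$$g(x)\ge-3d\,r_k\alpha_k(b)\qquad\text{and}\qquad\alpha_k(b)/C_0\in(\eta/2,\eta].$$

Define

$$A_{k,T,\eta}(x)=r_k^{-1}\,\mathbb E\big[\#\{a\text{ exposed at level }\eta\};\ \mathcal S_i\big],$$

and set it to zero if $i<k_0$. Trivially $A_{k,T,\eta}\le CT$. The next lemma gains a power of $T$, even after summing over $k$.

**Lemma C.1.** *Let $\nu=1/(8d)$. If $l_0$ is large enough, then for all $T\ge2^{l_0}$ and all $\eta$,*

$$\int_{\mathcal E}\sum_kA_{k,T,\eta}\le C\,T^{1-\nu}\log^2(2T/\eta).$$

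*Proof.* Fix a cube $Q$ of generation $i$ that meets $\mathcal E$, and write $A=A_{k,T,\eta}$.

**Step 1. A bound within the cube.** Suppose that $a$ is exposed at $x$, and let $\mu r_k$ be the oscillation of $g$ on $B(x,2r_k)$. For $j\ge k$, differentiating $g*\varphi_j$ gives $r_j\|M_j(x)b\|\le C\min\{\mu r_k,r_j\}$. Hence $\alpha_k(b)\le C\mu\log(2+1/\mu)$, and so $\mu\ge c\eta/\log(2/\eta)$.

We also have $g\le0$ and $g(x)\ge-C\eta r_k$. The ball $B(x,2r_k)$ must therefore straddle one of $O(\log(2/\eta))$ equally spaced levels, which do not depend on $x$. By Lemma A.2, each level accounts for a set of $x\in Q$ of measure at most $C|Q|/T$. Fubini's theorem gives

$$\int_{Q\cap\mathcal E}A\le C\log(2/\eta)\,|Q|.\tag{17}$$

**Step 2. Exposure forces a large approximation error.** Define $t_l$, $F_Q$, $D_Q$, and $\sigma$ for the cube $Q$ with the parameter $\eta/T$. We claim that if $A(x)>0$, then $t_l(x)>2^{l/2}/100$ for some $l$.

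Suppose not, and take an exposed action. Then $\|M_{i+l}(x)b\|\le2\cdot2^{l/2}\sigma$ for all $l$, so

$$r_k\alpha_k(b)\le7r_iT^{-1/2}\sigma.\tag{18}$$

Since $\alpha_k(b)\ge c\eta$, this gives $\eta/T\le CT^{-1/2}\sigma$. For large $l_0$, it follows that $\|M_Qb\|\ge\sigma/2>0$.

The function $g*\varphi_i$ is nonpositive on $B(x,r_i)$, and its gradient there is within $\sigma/100$ of $M_Qb$. Hence $(g*\varphi_i)(x)\le-0.49\,r_i\sigma$. By (14), $|g(x)-(g*\varphi_i)(x)|\le0.05\,r_i\sigma$. Thus $g(x)\le-r_i\sigma/4$.

On the other hand, exposure and (18) give $g(x)\ge-21d\,T^{-1/2}r_i\sigma$. For large $l_0$ these inequalities contradict each other, which proves the claim.

**Step 3. Combining the bounds.** For the index $l$ from Step 2, we have $F_Q(x)\ge c2^{l/4}$. By (9), also $D_Q\ge c_12^{-ld}$ for a constant $c_1\le1$.

If $D_Q\ge c_1T^{-1/2}$, then (17) is at most $CT^{1/2}\log(2/\eta)D_Q|Q|$.

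Otherwise $2^{ld}>T^{1/2}$, so $F_Q\ge cT^\nu$ wherever $A>0$. Markov's inequality and $A\le CT$ then give $\int_{Q\cap\mathcal E}A\le CT^{1-\nu}D_Q|Q|$.

Sum over $Q$ and apply Proposition 3.3 with the parameter $\eta/T$. ∎

Define

$$w'_k(x)=\sum_{T\ge2^{l_0}}\sum_\eta T^{\nu/2-1}\eta^{\nu/4}A_{k,T,\eta}(x),$$

where $T$ ranges over powers of two. By Lemma C.1, $\sum_kw_k'<\infty$ for almost every $x\in\mathcal E$. Fix such an $x$.

### C.3 Bounding the Loss from Overshoot

Outside $\Theta_{k-l_0}$, we have $a_y=a_x$ almost surely for each $y\in B(x,r_k)$. The loss there is

$$\ell(\Lambda)=\max_aS_a(\Lambda)-S_{a_x}(\Lambda),$$

which is nonnegative and convex in $\Lambda$.

All the sets $\mathcal L_k(y)-\lambda(x)$ lie in the symmetric convex set $\mathcal C$ with support function $3r_k\alpha_k$. Choose a basis of its span, inside $\mathcal C$, with maximal determinant. This shows that $\mathcal C$ lies in the convex hull of at most $2d$ points of $d\,\mathcal C$. It therefore suffices to prove, for each fixed $\Lambda\in\lambda(x)+d\,\mathcal C$, that

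$$\mathbb E[\ell(\Lambda);\Theta_{k-l_0}^c]\le Cw'_kr_k^2.\tag{19}$$

Put $\ell_i=r_k^{-2}\,\mathbb E[\ell(\Lambda);\Theta_i]$. Then $\ell_{k-l_0}\le C$. We bound the loss on $\mathcal S_i$ in two ways.

First, an action that attains a positive loss is exposed at some level $\eta$. Its loss is then at most $C\eta r_k$.

Second, let $z$ maximize $\phi(z)-\Lambda^{\mathrm T}z$ over $B(x,r_i)$. The optimality conditions provide $\lambda'\in\partial\phi(z)$ such that $\lambda'-\Lambda$ is an outward normal to the ball at $z$, and is zero if $z$ is interior. By concavity,

$$r_i\|\lambda'-\Lambda\|\le\phi(z)-\phi(x)-\Lambda^{\mathrm T}(z-x)=\mathbb E[S_{a_z}(\Lambda)-S_{a_x}(\Lambda)]\le r_k^2\,\ell_i.$$

On $\mathcal S_i$, the action $a_x=a_z$ maximizes the score at $\lambda'$. Hence $\ell(\Lambda)\le C\|\lambda'-\Lambda\|\le Cr_k\ell_i/T$ there.

Combining these two bounds with the definition of $w_k'$ gives

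$$\begin{aligned}
\ell_{i-1}-\ell_i&\le C\sum_\eta A_{k,T,\eta}\min\{\eta,\ell_i/T\}\\
&\le Cw_k'\,T^{1-\nu/2}\sum_\eta\eta^{-\nu/4}\min\{\eta,\ell_i/T\}\\
&\le Cw_k'\,T^{1-\nu/2}(\ell_i/T)^{1-\nu/4}\ \le\ Cw_k'\,T^{-\nu/4}(1+\ell_i).
\end{aligned}$$

The factors $T^{-\nu/4}$ are summable, and $w_k'$ is bounded in $k$. Iterating from $i=k-l_0$ down to $k_0$ first gives $\ell_i\le C$ for all these $i$. It then gives $\ell_{k_0-1}-\ell_{k-l_0}\le Cw_k'$, which is (19).

Together with Section C.1, this shows that for all large $k$,

$$\bar G_k\le Cr_k^2\qquad\text{and}\qquad r_k^{-d-2}\int\bar G_k\le C\big(k^{-2}+w_k+w_k'\big).$$

The last expression is summable in $k$. This proves Proposition 6.2. ∎
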